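# The memory cost of tilting the E/I balance line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory plasticity can hold the excitatory (E) and inhibitory (I) currents evoked by different stimuli near a common line. It has been proposed that learning requires this line to be tilted relative to the spiking threshold. We ask what the tilt costs in memory. We study a large perceptron with independent, identically distributed sub-Gaussian inputs (e.g., binary inputs) and non-negative, unbounded weights, in the limit of tight balance. We prove a sharp capacity formula for lines of slope between 0 and 1 that cross the threshold at positive currents, where only an upper bound was known. We prove a second formula for the line parallel to the threshold. If at most half of the synapses are inhibitory, every such tilted line with non-negative offset stores strictly less than the parallel line, by a factor that diverges as the inhibitory fraction vanishes. If at most half of the targets are spikes, we also determine the window of loads in which tightly balanced memories on the parallel line can be fixed points of averaged inhibitory plasticity with no silent inhibitory synapse. With 20% inhibitory synapses and 20% spike targets, this window runs from 0.320 to 0.375 associations per synapse, while no tilted line exceeds 0.267. These results concern the existence and stability of solutions, not how they are learned.

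# Introduction

Inhibitory synapses in the cortex adapt to the excitation that a neuron receives (D'amour and Froemke, 2015). In models, such plasticity produces detailed balance, in which inhibition tracks excitation stimulus by stimulus (Vogels et al., 2011). Aljadeff et al. (2019) described this state by a line in the plane of E and I currents. Their neuromodulated perceptron failed to learn when the line was parallel to the spiking threshold, because inhibitory plasticity pulled every stimulus below threshold. It succeeded when the line was tilted so as to cross the threshold.

Much less is known about how many associations such a neuron can hold. Capacities have been computed for unconstrained weights (Gardner, 1988), sign-constrained weights (Amit et al., 1989; Brunel et al., 2004), globally balanced weights (Rubin et al., 2017) and analogue outputs (Ingrosso, 2020). Detailed balance adds one equation for every stored association. Aljadeff et al. bounded the capacity of a tilted line by that of the excitatory synapses alone, and left its exact value open.

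Here we ask whether the tilt that helps learning is paid for in storage. We first determine the capacity of a tilted line. For the parameters of Aljadeff et al., it is less than a quarter of their bound. We then show that, with the same inputs, the parallel line stores more, provided that an arbitrarily small relative imbalance is tolerated.

Finally, we show that inhibitory plasticity need not erase these memories. With enough stimuli, the imbalance that produces spikes can lie in directions that inhibitory synapses cannot cancel. All theorems are proved in the Supplementary Material and cover the binary inputs of the original model.

# Results

## A perceptron with a tolerance for imbalance

The neuron has $N=N_E+N_I$ synapses and receives $P$ stimuli, which are the rows of the matrices $X^E$ and $X^I$. All entries are independent copies of one sub-Gaussian variable with mean $m>0$ and variance $\sigma^2>0$. Each target $Y_\mu$ is independently 1 with probability $f\in(0,1)$, and 0 otherwise. We take $N\to\infty$ with
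$$P/N\to\alpha>0,\qquad N_k/N\to\phi_k\in(0,1),\qquad k=E,I.$$
"With high probability" (w.h.p.) refers to this limit.

Weights $w^k\ge0$ produce currents $c^k=X^kw^k\in\mathbb R^P$. For a threshold $\theta>0$ and a balance line with slope $a$ and offset $b$, the net current and the imbalance are
$$d=c^E-c^I-\theta\mathbf 1,\qquad r=ac^E+b\mathbf 1-c^I .$$
The weights are a *solution* if $d_\mu>0$ exactly when $Y_\mu=1$. Their *margin* is $\min_\mu|d_\mu|$. They are *$\varepsilon$-balanced* if
$$\|r\|/\sqrt P\le\varepsilon\,\sigma\|w^E\|. \tag{1}$$
In words, the typical imbalance is at most $\varepsilon$ times the standard deviation of the E current evoked by a random stimulus.

We say that a line has *capacity* $\alpha^*$ if both of the following hold:

- For $\alpha<\alpha^*$ and every $\varepsilon>0$, an $\varepsilon$-balanced solution exists w.h.p.
- For $\alpha>\alpha^*$ there is an $\varepsilon>0$ for which w.h.p. none exists.

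We assume throughout that $b>-a\theta$. A line is *tilted* if $0<a<1$, and it then crosses the threshold at positive currents. It is *parallel* if $a=1$, and it then lies in the no-spike region.

For a standard Gaussian $z$, define
$$\Psi_j(\tau)=\mathbb E\big[(z-\tau)^j\,1_{z>\tau}\big],\qquad \gamma(f)=\min_\xi\big[(1-f)\Psi_2(\xi)+f\Psi_2(-\xi)\big].$$
Gardner's capacity for output bias $f$ is $1/\gamma(f)$, and $0<\gamma\le\frac12$. We write $\delta=1-\gamma(f)$.

## The capacity of a tilted line is set by one number

The slope, offset and threshold enter only through
$$\lambda=\frac{a\theta+b}{a(\theta+b)} .$$
This is the I/E ratio at the point where the line crosses the threshold, divided by the slope. Put $\rho_E=1$, $\rho_I=\lambda$, and
$$q_k=\frac{\rho_k\sqrt{\Psi_2(\tau_k)/\phi_k}}{\Psi_1(\tau_k)},\qquad S_k=\frac{\rho_k\Psi_0(\tau_k)}{\Psi_1(\tau_k)} .$$

**Theorem 1.** *A tilted line has capacity*
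$$\alpha_c(\lambda)=\max_{\substack{\tau_E,\tau_I\in\mathbb R\\ p_k\ge0,\ p_E+p_I=1}}\ \min_{k=E,I}\ \frac{S_k^2}{(1-2\delta p_k)\,q_k^2+\delta\,(p_E^2q_E^2+p_I^2q_I^2)} . \tag{2}$$
*Below capacity there is w.h.p. a solution in exact detailed balance, $r=0$. At any load and for sufficiently small $\varepsilon$, w.h.p. every $\varepsilon$-balanced solution has margin $O(N^{-1/2})$.*

Excitation and inhibition each have their own order parameter $\tau_k$. The coefficients $p_k$ set how much each population shapes the profile of currents that the two must share (Supp. Mat. S2).

## The parallel line stores more

On the parallel line $d=r-(\theta+b)\mathbf 1$, so exact balance permits no spikes. Strong synapses, however, can make the required imbalance negligible compared with the fluctuations of either current.

**Theorem 2.** *The parallel line has capacity $\gamma(\phi_I)$, independently of $f$. Below capacity, for each $\varepsilon>0$, w.h.p. all $2^P$ target vectors have $\varepsilon$-balanced solutions with margin 1 and positive weights of order $N^{-1/2}$.*

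To understand this value, view each presynaptic neuron as a point in $\mathbb R^P$. Balance requires the convex hulls of the E and I points to meet, so cell type must not be linearly separable. This is Gardner's problem with stimuli and synapses exchanged, and with $\phi_I$ as the output bias. Landmann and Engel (2019) used this kind of duality for non-negative linear systems.

**Theorem 3.** *(i) The supremum of the capacity over all tilted lines is*
$$\min\left\{\frac{\phi_E}{2\gamma(f)},\ \frac{\phi_I}{2\gamma(f)},\ \frac1{2(1+\gamma(f))}\right\}. \tag{3}$$
*(ii) If $\phi_I\le\frac12$, every tilted line with $b\ge0$ has $\alpha_c(\lambda)<\gamma(\phi_I)$.*

For $b=0$ we have $\lambda=1$ at every slope, so an arbitrarily small tilt already incurs the whole cost. Moreover, $\gamma(\phi_I)/\phi_I\to\infty$ as $\phi_I\to0$. At fixed $f$, the advantage of the parallel line over the best tilted line therefore grows without bound as inhibitory synapses become scarce.

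## Memories on the parallel line can survive inhibitory plasticity

Does inhibitory plasticity remove the imbalance on which these solutions rely? Averaged over the stimuli, the rule of Aljadeff et al. with learning rate $\alpha_{\rm I}$ is
$$w^I\leftarrow\Big[w^I+\frac{\alpha_{\rm I}}{P}\,(X^I)^{\top}r\Big]_+ . \tag{4}$$

**Theorem 4.** *Consider the parallel line with $f\le\frac12$.*

*(i) Suppose that*
$$\frac{\phi_I}{1-\gamma(f)}<\alpha<\gamma(\phi_I). \tag{5}$$
*For each $\varepsilon>0$ there is w.h.p. an $\varepsilon$-balanced solution that is a fixed point of Eq. (4). Its weights are positive and its margin is bounded below by a positive constant. With $w^E$ held fixed and $\alpha_{\rm I}$ sufficiently small, Eq. (4) converges to it from all initial inhibitory weights.*

*(ii) If $\alpha<\phi_I/(1-\gamma(f))$, then w.h.p. no solution, balanced or not, is a fixed point of Eq. (4) with all inhibitory weights positive.*

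By Theorem 2, the upper edge of the window is also sharp. The window is non-empty whenever $\phi_I$ is small enough. Inside it, inhibitory plasticity alone restores every association after an arbitrary corruption of the inhibitory weights.

The table evaluates the limiting formulas at the parameters of Aljadeff et al.: $f=\phi_I=0.2$ and $\theta=1$.

| Quantity | Load $\alpha$ | $\alpha N$ for $N=4000$ |
|---|---|---|
| Earlier bound for tilted lines, $\phi_E/(2\gamma(f))$ | 1.067 | 4270 |
| Tilted line with $a=0.7$, $b=0.3$ | 0.23 | 930 |
| Supremum over tilted lines | 0.267 | 1070 |
| Parallel line, lower edge of Eq. (5) | 0.320 | 1280 |
| Parallel line, capacity | 0.375 | 1500 |

The second row is a numerical evaluation of Eq. (2) at $\lambda\approx1.10$. The maximum lies near $(\tau_E,\tau_I,p_E)=(0.68,-0.24,0.22)$.

## Predictions of the model: Inhibition limits storage on a tilted line

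Eq. (3) grows linearly with the inhibitory fraction until $\phi_I=\gamma(f)/(1+\gamma(f))$, where it reaches its maximum. This fraction is $1/3$ for $f=0.5$ and $0.27$ for $f=0.2$. Below it, adding excitatory synapses does not increase the best attainable number of associations. Tilted balance also caps the benefit of sparse outputs: Gardner's capacity diverges as $f\to0$, while Eq. (3) stays below $1/2$.

## Predictions of the model: Fewer stimuli can destabilise memories

Suppose that a neuron operating in the window (5) is exposed only to a random subset of its stimuli, with load below the lower edge. By Theorem 4(ii), inhibitory plasticity cannot settle without corrupting one of the remaining responses or silencing an inhibitory synapse. An exactly balanced solution on a tilted line remains a fixed point for every subset.

# Discussion

The two balance lines represent the output differently. On a tilted line, the output is set by the position of a stimulus along the line, so each population must encode the entire task. On the parallel line it is set by a small displacement from the line, and the two populations only need to agree with each other.

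**Robustness.** Rubin et al. (2017) showed that robustness to output noise requires strong, mutually cancelling currents. By Theorem 1, tight balance along a fixed tilted line does not provide this robustness. The parallel solutions do. However, their margin is at most of order $\varepsilon$ relative to $\sigma\|w^E\|$, so tighter balance makes them more sensitive to input noise.

**Open questions.** We have not shown that the neuromodulatory rule of Aljadeff et al., or any other local rule, finds the parallel solutions. Our results therefore do not contradict their simulations, which tested the parallel line far below the window (5). We have not classified fixed points with silent inhibitory synapses, which may exist below the window. Capacities at a fixed tolerance $\varepsilon$, or with correlated E and I inputs, also remain open. If weights are bounded above, our impossibility statements still hold, but the capacities may be lower.

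**Origin of the methods.** The use of Gaussian comparison for convex feasibility problems follows Stojnic (2013) and Thrampoulidis et al. (2015). Eq. (3) has the form suggested by adding statistical codimensions of cones (Amelunxen et al., 2014). The passage to non-Gaussian inputs uses Lindeberg's method, as in Korada and Montanari (2011) and Han and Shen (2023). Approximate solutions are made exact by inequalities of the type introduced by Kashin (1977).

# Supplementary Material

## S1 Conventions and cited results

We condition on the targets, assuming only that the fraction of ones tends to $f$. Put
$$s_\mu=2Y_\mu-1,\qquad A_k=\frac{X^k-m\mathbf 1\mathbf 1^\top}{\sigma\sqrt N}.$$
Positive constants $c,C,L$ do not depend on $N$ and may change from line to line. For random quantities, $o(\cdot)$ is meant in probability.

Let $\xi_f$ be the minimiser defining $\gamma(f)$. It satisfies $(1-f)\Psi_1(\xi_f)=f\Psi_1(-\xi_f)$. Hence $\xi_f\ge0$ for $f\le\frac12$. Also $\xi_f\to\infty$ as $f\to0$, so that $\gamma(f)/f\ge\Psi_2(-\xi_f)\to\infty$.

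We use the following results.

- **Gordon (1985).** Let $U,U'$ be continuous centred Gaussian processes indexed by $(y,x)$ in a product of compact sets. Suppose $\operatorname{Cov}U\ge\operatorname{Cov}U'$ pointwise, with equality for pairs of indices sharing the same $y$. Then $\mathbb E\max_y\min_x(U+\psi)\le\mathbb E\max_y\min_x(U'+\psi)$ for every continuous $\psi$.
- **Tikhomirov (2016).** Let an $n'\times n$ matrix, $n'\ge(1+c)n$, have i.i.d. entries from a fixed non-constant law. For large $n'$, its least singular value exceeds $u\sqrt{n'}$ with probability at least $1-e^{-vn'}$. Here $u,v>0$ depend only on $c$ and the law.
- **Hanson–Wright** (Vershynin, 2018, Thm. 6.2.1). Let $v$ have $O(N)$ independent centred coordinates of sub-Gaussian norm $O(N^{-1/2})$, and let $Q$ be an orthogonal projection. Then $\|Qv\|^2$ deviates from its mean by any fixed amount with probability at most $2e^{-cN}$.
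- **Operator norms** (Vershynin, 2018, Thm. 4.4.5). We have $\|A_k\|\le C$ w.h.p., and each moment of $\|A_k\|$ is bounded.
- **Hoeffding (1963).** The mean of $n$ draws without replacement from a list of numbers in $[0,1]$ deviates from its expectation by at least $\eta$ with probability at most $2e^{-2n\eta^2}$.

## S2 The reduced model

Let $g_E,g_I,z$ be independent standard Gaussians, $Y$ an independent Bernoulli($f$) variable, and $s=2Y-1$. Hats denote square-integrable random variables, with the $L^2$ norm and inner product. Current profiles that solve the task form the closed convex cone
$$\mathcal C=\{\hat h(g_E,g_I,Y):\ s(\hat h-\beta)\ge0\text{ for some constant }\beta\}.$$
Its polar consists of the $\hat y$ with $\mathbb E\hat y=0$ and $s\hat y\le0$. Let $\Pi$ be the projection onto $\mathcal C$.

If $\zeta$ is a unit-variance linear combination of $g_E,g_I$, minimising pointwise for each $\beta$ gives $\|\zeta-\Pi\zeta\|^2=\gamma(f)$. Hence
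$$\langle\zeta,\Pi\zeta\rangle=\|\Pi\zeta\|^2=\delta,\qquad\mathbb E\,\Pi\zeta=0,\qquad s(\Pi\zeta-\xi_f)\ge0. \tag{S1}$$
Moreover, $\Pi\zeta$ is a function of $(\zeta,Y)$. It follows that $\hat h_p=\Pi(\sum_kp_kq_kg_k)$ satisfies
$$\langle g_k,\hat h_p\rangle=\delta p_kq_k,\qquad\|\hat h_p\|^2=\delta\sum_kp_k^2q_k^2 .$$
The denominator in Eq. (2) is therefore $\|q_kg_k-\hat h_p\|^2$, which is at least $\gamma(f)q_k^2$.

The weight profiles $\hat x_k=\rho_k(z-\tau_k)_+/(\phi_k\Psi_1(\tau_k))$ satisfy
$$\phi_k\mathbb E\hat x_k=\rho_k,\qquad\phi_k\|\hat x_k\|^2=q_k^2,\qquad\phi_k\langle z,\hat x_k\rangle=S_k. \tag{S2}$$
Since $z\le(z-\tau)_++\tau$, the Cauchy–Schwarz inequality gives
$$S_k\le q_k\sqrt{\phi_k\Psi_2(\tau)}+\rho_k\tau\qquad\text{for every }\tau. \tag{S3}$$
In particular $S_k^2\le\phi_kq_k^2/2$, with equality at $\tau_k=0$, so the expression in Eq. (2) is bounded.

The identities $\Psi_2=\Psi_0-\tau\Psi_1$, $\Psi_2'=-2\Psi_1$, $\Psi_1'=-\Psi_0$ and $\Psi_0'=-\Psi_1-\tau\Psi_0$ give
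$$\frac{dS_k}{d\tau_k}=\rho_k\frac{\Psi_0\Psi_2-\Psi_1^2}{\Psi_1^2}>0,\qquad\frac{dS_k}{dq_k}=\sqrt{\phi_k\Psi_2(\tau_k)} .$$
We may thus regard $S_k$ as a function of $q_k\in[\rho_k/\sqrt{\phi_k},\infty)$. It vanishes with infinite slope at the left endpoint ($\tau_k=-\infty$), and it is $o(q_k)$ at infinity.

The reduced storage condition is
$$\sqrt\alpha\,\|q_kg_k-\hat h\|\le S_k,\qquad k=E,I. \tag{S4}$$
A *certificate* consists of mean-zero functions $\hat y_E,\hat y_I$ of $(g_E,g_I,Y)$ and numbers $\nu_E,\nu_I$ such that $s(\hat y_E+\hat y_I)\le0$ and $\sum_k\rho_k\nu_k<0$. For each $k$ we also require either that $\hat y_k=0$ and $\nu_k=0$, or that
$$\sqrt{\phi_k}\,\big\|(\|\hat y_k\|z-\nu_k)_+\big\|<\sqrt\alpha\,\langle g_k,\hat y_k\rangle. \tag{S5}$$

**Lemma 1.** *The maximum in Eq. (2) is attained. Eq. (S4) has a solution with $\hat h\in\mathcal C$ if and only if $\alpha\le\alpha_c$. For $\alpha>\alpha_c$ there is a certificate.*

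*Proof.* Suppose Eq. (S4) holds with $\hat h\in\mathcal C$. Both $\tau_k$ are finite, because $g_k\notin\mathcal C$. Put $F_k(\hat h)=\|q_kg_k-\hat h\|^2-S_k^2/\alpha$. Since $\hat h_p$ minimises $\sum_kp_kF_k$ over $\mathcal C$, we have $\sum_kp_kF_k(\hat h_p)\le0$ for every $p$. The two closed sets $\{p:F_k(\hat h_p)\le0\}$ are therefore non-empty and cover the segment of possible $p$, so they intersect. Thus Eq. (S4) is solvable exactly when the minimum in Eq. (2) is at least $\alpha$ for some $(\tau,p)$.

Now define
$$V(\alpha)=\min_{q_E,\,q_I,\ \hat h\in\mathcal C}\ \sum_ke_k^2,\qquad e_k=\big(\|q_kg_k-\hat h\|-S_k/\sqrt\alpha\big)_+ .$$
Since $\|q_kg_k-\hat h\|\ge\sqrt{\gamma(f)}\,q_k$ and $S_k=o(q_k)$, sublevel sets are bounded, locally uniformly in $\alpha$. The objective is weakly lower semicontinuous. Hence the minimum is attained and $V$ is continuous. The zero set of $V$ is closed, which proves the first two claims.

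Let $\alpha>\alpha_c$, so that $V>0$. At a minimiser put
$$\hat y_k=e_k\frac{q_kg_k-\hat h}{\|q_kg_k-\hat h\|}.$$
Optimality in $\hat h$ places $\hat y_E+\hat y_I$ in the polar of $\mathcal C$ and makes it orthogonal to $\hat h$. Its mean is a strictly negative multiple of $\mathbb E\hat h$. Thus $\mathbb E\hat h=0$, and both $\hat y_k$ have mean zero.

If $e_k=0$, put $\nu_k=0$. If $e_k>0$, the infinite slope of $S_k$ excludes the left endpoint, and we put $\nu_k=e_k\tau_k$. Optimality in $q_k$ then gives
$$\sqrt\alpha\,\langle g_k,\hat y_k\rangle=e_k\sqrt{\phi_k\Psi_2(\tau_k)},$$
which is Eq. (S5) with equality. Using the orthogonality and $\Psi_2-\Psi_0=-\tau\Psi_1$,
$$V=\sum_k\Big(q_k\langle g_k,\hat y_k\rangle-\frac{e_kS_k}{\sqrt\alpha}\Big)=-\frac1{\sqrt\alpha}\sum_k\rho_k\nu_k .$$
So $\sum_k\rho_k\nu_k<0$. Slightly increasing each $\nu_k$ with $e_k>0$ preserves this and makes Eq. (S5) strict. ∎

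## S3 Proof of Theorem 3

(i) Take a maximiser in Eq. (2) and put $\chi_k=\langle g_k,\hat h_p\rangle/\|\hat h_p\|$. Then $\chi_E^2+\chi_I^2=\delta$ and $\|q_kg_k-\hat h_p\|^2\ge q_k^2(1-\chi_k^2)$. Therefore
$$\alpha_c(1-\chi_k^2)\le\phi_k/2 .$$
Since $\chi_k^2\le\delta$, this gives the first two bounds in Eq. (3). Summing over $k$ gives the third.

Conversely, if $\alpha$ is below Eq. (3), then $\sum_k(1-\phi_k/(2\alpha))_+<\delta$. Choose $\chi_k>0$ with $\chi_k^2>1-\phi_k/(2\alpha)$ and $\sum_k\chi_k^2=\delta$. Take $\tau_k=0$ and $p_k=\chi_k^2/\delta$, and choose $\lambda$ so that $q_E\chi_E=q_I\chi_I$. The ratios in Eq. (2) are then $\phi_k/(2(1-\chi_k^2))>\alpha$. Every $\lambda>0$ occurs for some tilted line, since $\lambda$ ranges over $(0,1/a)$ as $b$ varies.

(ii) Here $\lambda\ge1$ and $\xi=\xi_{\phi_I}\ge0$. Apply Eq. (S3) with $\tau=\xi$ for E and $\tau=-\xi$ for I. By Cauchy–Schwarz,
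$$S_E+S_I\le\sqrt{\gamma(\phi_I)(q_E^2+q_I^2)}+(1-\lambda)\xi\le\sqrt{\gamma(\phi_I)}\,\|q_Eg_E-q_Ig_I\| .$$
No point of the segment joining $q_Eg_E$ to $q_Ig_I$ lies in $\mathcal C$. At $\alpha=\alpha_c$, Eq. (S4) and the strict triangle inequality therefore give $\sqrt{\alpha_c}\,\|q_Eg_E-q_Ig_I\|<S_E+S_I$. ∎

## S4 From the reduced model to approximate solutions

**Lemma 2.** *Let $B_k$ be one or two independent matrices with $O(N)$ rows and columns. Let the entries of $\sqrt NB_k$ be i.i.d. from a fixed centred sub-Gaussian law of variance 1. Let $K$ be a deterministic compact convex set of tuples $(x_k,u_k)_k$ with coordinates bounded by $L$. Suppose that, given independent standard Gaussian vectors $G_k,Z_k$, w.h.p. some point of $K$ satisfies*
$$\big\|N^{-1/2}\|x_k\|G_k-u_k\big\|\le N^{-1/2}Z_k\cdot x_k+o(\sqrt N)\quad\text{for each }k. \tag{S6}$$
*Then $\min_K\sum_k\|B_kx_k-u_k\|=o(\sqrt N)$.*

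*Proof.* **Gaussian entries.** By the minimax theorem, the minimum equals $\max_{\|y_k\|\le1}\min_K\sum_ky_k\cdot(B_kx_k-u_k)$. With independent standard Gaussian scalars $\omega_k$, put
$$U=\sum_k\Big(y_k\cdot B_kx_k+\frac{\omega_k\|x_k\|\|y_k\|}{\sqrt N}\Big),\qquad U'=\sum_k\frac{\|x_k\|\,G_k\cdot y_k-\|y_k\|\,Z_k\cdot x_k}{\sqrt N}.$$
Then
$$\operatorname{Cov}U-\operatorname{Cov}U'=\frac1N\sum_k(\|x_k\|\|x_k'\|-x_k\cdot x_k')(\|y_k\|\|y_k'\|-y_k\cdot y_k'),$$
so Gordon's inequality applies. The expected minimum is at most
$$O(1)+\mathbb E\min_K\sum_k\Big(\big\|N^{-1/2}\|x_k\|G_k-u_k\big\|-N^{-1/2}Z_k\cdot x_k\Big)_+ .$$
This is $o(\sqrt N)$ by Eq. (S6) and uniform integrability. Put $H=\sum_k\|B_kx_k-u_k\|^2$ and $H_*=\min_KH$. Since $\max_KH\le CN(1+\sum_k\|B_k\|^2)$, we also obtain $\mathbb EH_*=o(N)$.

**General entries.** For $0<T<1$ let $F=-T\log\int_Ke^{-H/T}$, where the integral uses the uniform probability measure on $K$ within its affine hull. Shrinking $K$ by the factor $T$ about a minimiser gives a set of measure at least $T^{CN}$. On this set $H\le H_*+T\max_KH$, by convexity. Hence
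$$0\le\mathbb E(F-H_*)\le CNT\big(1+\log(1/T)\big).$$

Replace the matrix entries by Gaussians one at a time. Let $R$ be the coordinate of $B_kx_k-u_k$ in the row of the entry being replaced. The third derivative of $F$ in that entry is bounded by $C_T(1+\langle|R|^3\rangle)$, where $\langle\cdot\rangle$ is the Gibbs average. Let $\langle\cdot\rangle_0$ be the Gibbs average with $R^2$ removed from $H$. Since $|R|^3$ increases and $e^{-R^2/T}$ decreases with $|R|$,
$$\langle|R|^3\rangle=\frac{\langle|R|^3e^{-R^2/T}\rangle_0}{\langle e^{-R^2/T}\rangle_0}\le\langle|R|^3\rangle_0 .$$
Let $R_0$ be the value of $R$ when the entry is set to zero. The measure $\langle\cdot\rangle_0$ is independent of the whole row, and $R_0$ has bounded sub-Gaussian norm at each point of $K$. Thus $\mathbb E\langle|R_0|^3\rangle_0\le C$. Also, $|R-R_0|$ is at most $L$ times the absolute value of the entry.

The first two moments of the entries match, so Taylor expansion at zero shows that one replacement changes $\mathbb EF$ by $O_T(N^{-3/2})$. The total change is $O_T(\sqrt N)$. Letting $N\to\infty$ and then $T\to0$ gives $\mathbb EH_*=o(N)$. ∎

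We always verify Eq. (S6) by *sampling*: bounded functions from the reduced model are evaluated coordinate by coordinate on the Gaussian vectors and the targets. By the law of large numbers, Eq. (S6) then follows from an inequality in $L^2$. Prescribed coordinate sums are restored by a rescaling or shift of size $o(1)$.

## S5 From approximate to exact solutions

**Lemma 3.** *The following hold w.h.p.*

*(a) For all $x=(x_E,x_I)\in\mathbb R^N$, $r\in\mathbb R^P$ and $\beta\in\mathbb R$,*
$$\|x\|\le C\Big(\|A_Ex_E-A_Ix_I+\beta\mathbf 1\|+\frac{\|x\|_1}{\sqrt N}\Big),\qquad\|r\|\le C\Big(\|A_I^\top r+\beta\mathbf 1\|+\frac{\|r\|_1}{\sqrt N}\Big).$$

*(b) Let $W=[X^E\ X^I]$ with $\alpha<1$, or $W=(X^I)^\top$ with $\alpha>\phi_I$. Every $u$ equals $Wv$ for some $v$ with $\|v\|_\infty\le C\|u\|/N$.*

*(c) Let $\alpha<1$. For all $u_E,u_I\in\mathbb R^P$, the two equations $A_kx_k-h=u_k$ have a solution $(x_E,x_I,h)$ with all coordinates bounded by $C(\|u_E\|+\|u_I\|)/\sqrt N$.*

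*Proof.* We use the *tail bound*: deleting the $j$ coordinates of $v$ of largest modulus leaves a vector of norm at most $\|v\|_1/\sqrt j$. Take $j=\lceil\eta N\rceil$. Both the number of sets of $j$ indices and the size of a fixed-mesh net of a sphere in dimension $2j$ are at most $\exp(C\eta\log(C/\eta)N)$. For small $\eta$, they are absorbed by any failure probability $e^{-cN}$ with $c$ independent of $\eta$.

(a) Subtract rows in disjoint pairs. This removes $\beta\mathbf 1$ and leaves a matrix $B$ with at least $cN$ rows and i.i.d. symmetric sub-Gaussian entries. Hanson–Wright, a net and a union bound give $\|Bv\|\ge c\|v\|$ for all $j$-sparse $v$. Apply this to the $j$ largest coordinates of $x$ or $r$. Control the remaining coordinates using $\|B\|\le C$ and the tail bound.

(b) By Tikhomirov's theorem and a union bound, the least singular value of $W^\top$ remains at least $c\sqrt N$ after any $j$ rows are deleted. The tail bound gives $\|W^\top y\|_1\ge cN\|y\|$. The left side is the support function of $\{Wv:\|v\|_\infty\le1\}$, so this set contains the ball of radius $cN$.

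(c) Put $\mathcal Ay=(A_E^\top y_E,A_I^\top y_I)\in\mathbb R^N$. By the same support-function argument, with the sign of $y_I$ reversed, it suffices to prove
$$\|\mathcal Ay\|_1+\|y_E-y_I\|_1\ge c\sqrt N\,\|y\| .$$
By the tail bound, this follows if, for all sets $D$ of $j$ synapses and $J$ of $j$ stimuli,
$$\|(\mathcal Ay)_{D^c}\|+\|(y_E-y_I)_{J^c}\|\ge c\|y\| .$$
Since $\|\mathcal A\|\le C$, it is enough to treat $y$ with $y_E=y_I$ outside $J$. Write $v$ for this common part and $e=(e_E,e_I)$ for the part on $J$. Then $(\mathcal Ay)_{D^c}=Bv+(\mathcal Ae)_{D^c}$, where $B$ is an $(N-j)\times(P-j)$ matrix with i.i.d. entries. Tikhomirov's theorem gives $\|Bv\|\ge c\|v\|$ for all $v$, except with probability $e^{-cN}$.

Let $Q$ project onto the orthogonal complement of the range of $B$. Its diagonal entries are exchangeable, lie in $[0,1]$ and sum to at least $N-P$. By Hoeffding's inequality, their sums over the E indices and over the I indices both exceed $cN$, except with probability $e^{-cN}$.

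For a fixed unit vector $e$, the vector $\mathcal Ae$ is independent of $B$. Its coordinates are independent and centred, with variance $\|e_k\|^2/N$ in population $k$. The conditional mean of $\|Q(\mathcal Ae)_{D^c}\|^2$ is therefore at least $c$. Hanson–Wright, a net and a union bound give $\|Q(\mathcal Ae)_{D^c}\|\ge c\|e\|$ for all $e,D,J$. Consequently
$$\|(\mathcal Ay)_{D^c}\|\ge\max\{c\|e\|,\ c\|v\|-C\|e\|\}\ge c'\|y\| .\qquad∎$$

## S6 A certificate excludes solutions

**Lemma 4.** *Suppose a certificate exists. For every $C_0$ there is an $\eta>0$ such that w.h.p. no $x_k\ge0$, $\beta_k\in\mathbb R$ and $h\in\mathbb R^P$ satisfy*
$$\|x_k\|\le C_0\sqrt N,\quad|\beta_k|\le C_0,\quad|\mathbf 1\cdot x_k/N-\rho_k|\le\eta,\quad\|A_kx_k+\beta_k\mathbf 1-h\|\le\eta\sqrt N$$
*for both $k$, together with $s_\mu h_\mu\ge0$ for all $\mu$. If $\hat y_E+\hat y_I=0$, this holds without the sign condition on $h$.*

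*Proof.* Let $\Delta=-\sqrt\alpha\sum_k\rho_k\nu_k>0$. Multiply both $\hat y_k$ by the indicator of $|\hat y_E|+|\hat y_I|\le L$, and put
$$\hat u_k=\sqrt\alpha\,\max\{-L,\ \min(\|\hat y_k\|z,\nu_k)\}.$$
For large $L$, Eq. (S5) gives
$$\sqrt{\phi_k}\,\big\|\sqrt\alpha\,\|\hat y_k\|z-\hat u_k\big\|\le\alpha\langle g_k,\hat y_k\rangle ,$$
and also $\alpha C_0\sum_k|\mathbb E\hat y_k|<\Delta/2$.

Let $K$ consist of the $(y_k,u_k)$ with suitably bounded coordinates such that
$$u_k\le\sqrt\alpha\,\nu_k\mathbf 1,\qquad s_\mu(y_E+y_I)_\mu\le0,\qquad C_0\sum_k|\mathbf 1\cdot y_k|\le\Delta N/2 .$$
If $\hat y_E+\hat y_I=0$, also impose $y_E+y_I=0$. Sampling verifies Eq. (S6) for $B_k=-A_k^\top$. Hence some point of $K$ has $\|A_k^\top y_k+u_k\|=o(\sqrt N)$ for both $k$. Any $(x,\beta,h)$ as in the statement would give
$$0\ge(y_E+y_I)\cdot h\ge\sum_k\big(x_k\cdot A_k^\top y_k+\beta_k\mathbf 1\cdot y_k\big)-C\eta N\ge\big(\Delta/2-C\eta-o(1)\big)N .$$
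This is impossible for small $\eta$. ∎

## S7 Proof of Theorem 1

Let $t=(\theta+b)/(1-a)$, so that $a\lambda t=at+b$.

**Below capacity.** If $\alpha<\alpha_c$, Eq. (S4) holds strictly for some $\hat h$ with $s(\hat h-\beta)\ge0$. Through Eq. (S2), this is an open condition on $(\hat x_E,\hat x_I,\hat h)$ in $L^2$. Truncate each $\hat x_k$, add a small constant and rescale. Truncate $\hat h-\beta$ and add a small multiple of $s$. We obtain bounded profiles with $\hat x_k\ge2c$ and $s(\hat h-\beta)\ge2c$. The rescaling lets us take $\rho_I$ to be any $\lambda'$ sufficiently close to $\lambda$.

Apply Lemma 2 with $B_k=A_k$ and $u_E=u_I=h$, under the constraints
$$c\le x_k\le L,\qquad\mathbf 1\cdot x_k=\rho_kN,\qquad\|h\|_\infty\le L,\qquad s_\mu(h_\mu-\beta)\ge c .$$
Supp. Mat. S3 gives $\alpha_c<\frac12$, so Lemma 3(c) removes the residuals while changing each coordinate by $o(1)$. We obtain $x_k>0$ and $h$ with $s_\mu(h_\mu-\beta)>0$ and
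$$X^kx_k=mN(\rho_k+o(1))\mathbf 1+\sigma\sqrt N(h-\beta\mathbf 1),$$
where the $o(1)$ terms are scalars.

Do this for one $\lambda'<\lambda$ and one $\lambda'>\lambda$. A positive linear combination of the two results gives $w,w'>0$ and $v$ with
$$X^Ew=t\mathbf 1+v,\qquad X^Iw'=\lambda t\mathbf 1+v,\qquad s_\mu v_\mu>0 .$$
The weights $w^E=w$ and $w^I=aw'$ have $r=0$ and $d=(1-a)v$.

**Margin and upper bound.** Given an $\varepsilon$-balanced solution, put
$$x_E=\frac{mN}{t}w^E,\quad x_I=\frac{mN}{at}w^I,\quad\kappa=\frac{t\sigma}{m\sqrt N},\quad\ell_k=\frac{\mathbf 1\cdot x_k}N,\quad\beta_k=\frac{m\sqrt N}{\sigma}(\ell_k-\rho_k).$$
Then
$$A_Ex_E+\beta_E\mathbf 1=\frac{c^E-t\mathbf 1}\kappa,\qquad A_Ix_I+\beta_I\mathbf 1=\frac{c^E-t\mathbf 1-r/a}\kappa,\qquad d=(1-a)(c^E-t\mathbf 1)+r .$$
Eq. (1) reads $\|r\|/\kappa\le\varepsilon\sqrt{P/N}\,\|x_E\|$. With $h=d/((1-a)\kappa)$, we therefore have $s_\mu h_\mu\ge0$ and
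$$\|A_kx_k+\beta_k\mathbf 1-h\|\le C\varepsilon\|x\| .$$
Take the difference of the two vectors on the left and apply Lemma 3(a). For small $\varepsilon$ this gives $\|x\|\le C\ell\sqrt N$, where $\ell=\ell_E+\ell_I$. Hence $\|h-\beta_k\mathbf 1\|\le C\ell\sqrt N$.

At least $cN$ coordinates of $h$ are non-negative and at least $cN$ are non-positive, so $|\beta_k|\le C\ell$. Thus $|\ell_k-\rho_k|\le C\ell/\sqrt N$, which forces $\ell=O(1)$ and $\ell_k\to\rho_k$. These bounds are uniform in small $\varepsilon$.

It follows that $\|h\|\le C\sqrt N$ and $\|d\|\le C$, so the margin is $O(N^{-1/2})$. If $\alpha>\alpha_c$, Lemmas 1 and 4 exclude such $(x,\beta,h)$ when $\varepsilon$ is small enough. ∎

## S8 Proof of Theorem 2

Write $\gamma=\gamma(\phi_I)$. Take $\rho_E=\rho_I=1$ and $\tau_E=-\tau_I=\xi_{\phi_I}$. Then $M=\phi_k\Psi_1(\tau_k)$ is the same for both populations, and
$$q_E^2+q_I^2=\gamma/M^2,\qquad S_E+S_I=\gamma/M .$$

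**Below capacity.** If $\alpha<\gamma$, then $\sqrt\alpha\,\|q_Eg_E-q_Ig_I\|<S_E+S_I$. Some $\hat h$ on the segment joining $q_Eg_E$ to $q_Ig_I$ therefore satisfies Eq. (S4) strictly. Apply Lemma 2 as in Supp. Mat. S7, without the sign constraint on $h$. We obtain $c\le x_k\le L$ with $\mathbf 1\cdot x_k=N$. The mean inputs cancel, so $u=X^Ex_E-X^Ix_I$ has norm $o(N)$.

Fix constants $L_0$ and $\Lambda$. For any $r$ with $\|r\|_\infty\le L_0$, Lemma 3(b) gives $v_E,v_I$ with
$$X^Ev_E-X^Iv_I=r-b\mathbf 1-\Lambda u/\sqrt N,\qquad\|v_k\|_\infty\le(C+o(1))/\sqrt N ,$$
where $C$ does not depend on $\Lambda$. The weights $w^k=\Lambda x_k/\sqrt N+v_k$ have imbalance exactly $r$. For large $\Lambda$ they are positive and satisfy $\sigma\|w^E\|\ge L_0/\varepsilon$. This proves:

$(\ast)$ *For $\alpha<\gamma$, w.h.p. every $r$ with $\|r\|_\infty\le L_0$ is the imbalance of some $\varepsilon$-balanced positive weights of order $N^{-1/2}$.*

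Choosing $r_\mu=\theta+b+s_\mu$ gives $d_\mu=s_\mu$, for any targets.

**Above capacity.** If $\alpha>\gamma$, put
$$\hat y_E=-\hat y_I=\frac{\sqrt{\phi_E\Psi_2(\tau_E)}\,g_E-\sqrt{\phi_I\Psi_2(\tau_I)}\,g_I}{\sqrt\gamma} .$$
These have norm 1, and Eq. (S5) holds strictly at $\nu_k=\tau_k$. Lowering both $\nu_k$ slightly gives a certificate.

In any solution, $r_\mu>\theta+b>0$ for every spike target, so $\|r\|\ge c\sqrt N$. An $\varepsilon$-balanced solution therefore has $w^E\neq0$. Put $t=m\mathbf 1\cdot w^E$ and $x_k=(mN/t)w^k$, and define $\kappa,\ell_k,\ell$ as before. Then $\ell_E=1$ and
$$A_Ex_E-A_Ix_I-\beta\mathbf 1=\frac r\kappa,\qquad\beta=\frac{m\sqrt N}\sigma(\ell_I-1)-\frac b\kappa,\qquad\frac{\|r\|}\kappa\le C\varepsilon\|x\| .$$
For small $\varepsilon$, Lemma 3(a) gives $\|x\|\le C\ell\sqrt N$. The first relation then gives $|\beta|\le C\ell$, and the third gives $1/\kappa\le C\ell$. Hence $|\ell_I-1|\le C\ell/\sqrt N$, so $\ell_I\to1$. Lemma 4, with $h=A_Ex_E$, $\beta_E=0$ and $\beta_I=\beta$, excludes this for small $\varepsilon$. ∎

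## S9 Proof of Theorem 4

Positive inhibitory weights are a fixed point of Eq. (4) exactly when $(X^I)^\top r=0$. Let $\zeta=g_E$.

(i) By Eq. (S1) and $\alpha\delta>\phi_I$, the profile $\hat v=\Pi\zeta$ has mean zero and satisfies
$$\sqrt{\phi_I}\,\|\hat v\|<\sqrt\alpha\,\langle\zeta,\hat v\rangle .$$
Add $\eta(Y-f)$ for small $\eta>0$, truncate at a high level, and subtract the mean. The inequality persists. Since $f\le\frac12$, we now have $s(\hat v-\beta)\ge\eta/16$, where $\beta=\xi_f+\eta/8>0$.

Apply Lemma 2 to $A_I^\top$ with $u=0$. It gives a vector $v$ with bounded coordinates such that
$$\mathbf 1\cdot v=0,\qquad s_\mu(v_\mu-\beta)\ge\eta/32,\qquad\|(X^I)^\top v\|=\sigma\sqrt N\,\|A_I^\top v\|=o(N).$$
Since $\alpha>\phi_I$, Lemma 3(b) makes $(X^I)^\top v=0$ by changing each coordinate by $o(1)$.

Put $r=(\theta+b)v/\beta$. Statement $(\ast)$ holds simultaneously for all bounded $r$, so it applies even though this $r$ depends on $X^I$. The resulting weights are positive and $\varepsilon$-balanced, and they are a fixed point. Their net current $d=(\theta+b)(v-\beta\mathbf 1)/\beta$ has the correct signs and is bounded away from zero.

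Eq. (4) is projected gradient descent on $\|r\|^2/(2P)$ as a function of $w^I$. By Lemma 3(b), $X^I$ has full column rank. For small $\alpha_{\rm I}$ the update is therefore a strict contraction, which proves convergence.

(ii) The profile $\hat u=\zeta+\Pi(-\zeta)$ is the negative of an element of the polar of $\mathcal C$. It thus has mean zero and satisfies $s\hat u\ge0$. Also $\|\zeta-\hat u\|^2=\delta$. With $\hat x=z/\sqrt{\phi_I}$, the assumption $\alpha\delta<\phi_I$ reads
$$\sqrt\alpha\,\big\|\sqrt{\phi_I}\,\|\hat x\|\zeta-\hat u\big\|<\phi_I\langle z,\hat x\rangle .$$
Add a small multiple of $Y-f$ to $\hat u$, then truncate and recentre both profiles. Lemma 2 gives $x,u$ with
$$\mathbf 1\cdot x=0,\qquad\mathbf 1\cdot u=0,\qquad s_\mu u_\mu\ge c,\qquad\|A_Ix-u\|=o(\sqrt N).$$

Suppose that a solution has $(X^I)^\top r=0$, that is,
$$\sigma\sqrt N\,A_I^\top r=-m(\mathbf 1\cdot r)\mathbf 1 .$$
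Then $r\cdot A_Ix=0$ and $|\mathbf 1\cdot r|\le C\|r\|$. Lemma 3(a) gives $\|r\|\le C\|r\|_1/\sqrt N$. Hence
$$c\|d\|_1\le d\cdot u=r\cdot(u-A_Ix)=o(\|r\|_1).$$
On the other hand, $(\theta+b)P=\mathbf 1\cdot r-\mathbf 1\cdot d$, so
$$\|r\|_1\le\|d\|_1+(\theta+b)P\le2\|d\|_1+|\mathbf 1\cdot r|=o(\|r\|_1).$$
Thus $r=0$ and the neuron never spikes, contradicting the presence of spike targets. ∎
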